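# How Many Iterations Does Order-Optimal Delay Cost? Exact Load Thresholds for Propose–Accept Switching with Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel iterative switching algorithm computes each crossbar schedule of an $N\times N$ input-queued switch in a few iterations of proposals and acceptances. Gong, Xu, Liu and Maguluri showed that one iteration of Queue-Proportional Sampling (QPS) gives *order-optimal* mean delay (*i.e.,* bounded independently of $N$) at loads below $1/2$. They observed an apparent tradeoff among complexity, throughput and delay, and left open what further iterations can buy.

In this work, we determine the load threshold for order-optimal delay, for every fixed number $r$ of iterations. We consider algorithms in which the receiving port accepts its best-ranked proposal and forgets the others, and messages carry $o(\log N)$ bits. Memory, computation and shared randomness are otherwise unrestricted. The threshold is $1-e^{-r}$ if proposers know which ports are already matched, as in PIM and iSLIP. If they do not, as in QPS-r, it is an explicit constant $\beta_r=1-e^{-(1+o(1))\sqrt{2r}}$. Below the threshold, one algorithm has order-optimal delay for all traffic matrices, under bounded arrivals that are independent across queues and i.i.d. over time. Above it, every algorithm in the class has delay at least polynomial in $N$, even under uniform Bernoulli traffic. For $r=1$, the threshold $1-1/e$ is attained by changing one field in the proposals of QPS-1.

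## 1. Introduction

A switch with many fast ports has very little time to compute the matching that configures its crossbar in each time slot. Practical schedulers therefore run a small number of message exchanges, or iterations, between input and output ports. The designer would like this number, and the packet delay, to stay bounded as the number $N$ of ports grows. We ask at which loads this is possible.

### 1.1 The Family of Propose–Accept Algorithms

Many well-known schedulers share one pattern. In each iteration, every unmatched port on one side proposes to at most one port on the other side, where an arbiter accepts one proposal. Examples are PIM [2], iSLIP [3], iLQF [4], dual round-robin matching [5], the window policy [6] and QPS-r [1]. We call such an algorithm *informed* if proposers learn the outcome of earlier iterations of the current slot. We call it *blind* if, during the slot, a proposer learns only whether it was accepted.

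The authors of [1] proved that QPS-1 has order-optimal delay below load $1/2$, as maximal matchings do [7]. They noted that they could not derive stronger bounds for $r>1$. Stability alone cannot measure the value of an iteration. Once the arrival rates are known, a precomputed schedule stabilizes every load below $1$ with one iteration [12], but its delay grows linearly in $N$ [8]. We therefore study the largest load at which $r$ iterations allow order-optimal delay.

### 1.2 What $r$ Iterations Can Buy

We find this load, denoted $c_r$, for both types of algorithm. The blind values below are numerical evaluations of formula (2).

| $r$ | 1 | 2 | 3 | 4 | Iterations needed for load $1-\epsilon$ |
|---|---|---|---|---|---|
| Informed: $c_r=1-e^{-r}$ | 0.632 | 0.865 | 0.950 | 0.982 | $\ln(1/\epsilon)+O(1)$ |
| Blind: $c_r=\beta_r$ | 0.632 | 0.776 | 0.847 | 0.889 | $(\frac12+o(1))\ln^2(1/\epsilon)$ |

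We prove three results, in the model of Section 2.

First, under uniform Bernoulli traffic of load $\rho>c_r$, every $r$-iteration algorithm with $o(\log N)$-bit messages has mean delay at least $N^{1-c_r/\rho-o(1)}$ (Theorem 1). No pointer update rule or learning scheme within the class avoids this. In particular, the bound applies to $r$-iteration iSLIP above load $1-e^{-r}$.

Second, QPS-1 has order-optimal delay at every load below $1-1/e$ if each proposal carries the total backlog of its input port (Theorem 2). This memoryless algorithm thus attains the single-iteration threshold.

Third, for every $r$ and $\rho<c_r$, an algorithm that we call Staged QPS has order-optimal delay for all traffic matrices of load at most $\rho$ (Theorem 3). It does not need to be given the matrix. Its purpose is to show that the thresholds are exact, and we make no claim that its constants are practical.

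The lower bound rests on an entropy argument. To beat $c_r$, ports must avoid collisions, so many accepted proposals must be predictable from the past. However, if delay is small, the accepted proposals must spell out the random destinations of the packets, at nearly $\log N$ bits per packet. Predictable proposals carry too little information to do so.

Section 2 defines the model, and Section 3 describes the two algorithms. Sections 4 and 5 analyze delay above and below the threshold. Section 6 surveys related work, and Section 7 concludes.

## 2. Background on Iterative Crossbar Scheduling

### 2.1 Input-Queued Crossbar Switch

Input $i$ keeps a Virtual Output Queue (VOQ) for each output $j$. The switch starts empty, and the VOQ lengths evolve as
$$q_{ij}(t+1)=q_{ij}(t)-d_{ij}(t)+a_{ij}(t),$$
where the departures $d_{ij}(t)$ form a matching. As in [1], the arrivals $a_{ij}(t)\in\{0,\dots,a_{\max}\}$ are independent across VOQs and i.i.d. over time, with rate matrix $\Lambda=(\lambda_{ij})$. *Uniform Bernoulli traffic* of load $\rho$ has $a_{ij}(t)\sim\mathrm{Bernoulli}(\rho/N)$.

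We use $i$ for inputs, $j$ for outputs and $v$ for any of the $2N$ ports. A single port subscript denotes a row or column sum, as in $Q_v$, $D_v$, $A_v$ and $\lambda_v$. We write $\|\cdot\|$ for the sum of all entries. The *load* is $\max_v\lambda_v$. Following Little's law, the *mean delay* is
$$W=\limsup_{n\to\infty}\frac{1}{n\|\Lambda\|}\sum_{t<n}\mathbf E\|Q(t)\|.$$

### 2.2 Propose–Accept Algorithms

Each slot has $r$ iterations, and each iteration has two phases.

*Proposing phase.* Each unmatched input may propose to one output. A proposal carries a *tag*, which is a finite, possibly empty, binary string.

*Accepting phase.* Each unmatched output that receives proposals accepts the best one under its current *ranking*, a total order on (input, tag) pairs. The match is final for the slot.

A matched input may then send one packet to its partner. We allow proposals for empty VOQs, and we allow a match to go unused.

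The *record* of an iteration is the set of its accepted proposals, with their tags. The *history* $\mathcal H(t)$ consists of the records of all slots before $t$ and a shared random seed of unlimited length. The *private data* of an input are its own past arrivals and its own coins. The seed, the coins of different inputs and the arrivals are independent.

**Definition 1.** An algorithm is *blind* if, in slot $t$, the rankings are functions of $\mathcal H(t)$, and the proposals that an input makes while unmatched are functions of $\mathcal H(t)$ and its private data. It is *informed* if both may also depend on the records of earlier iterations of slot $t$.

These functions are arbitrary and may depend on $N$, $\Lambda$, $t$ and the iteration. The *tag rate* $b$ is the upper limit, as $n\to\infty$, of the expected total length of the tags accepted in $n$ slots, divided by $nN$.

QPS-r is blind: its tags are VOQ lengths, and its random tie-breaking can be read from the seed. The window policy and single-iteration dual round-robin matching are blind with $b=0$.

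PIM, iSLIP and iLQF are informed once the two sides of the switch are exchanged. A grant is a proposal by an output. It depends only on that output's column of $Q$, its coins or past matches, and the set of unmatched inputs. The accepting input ranks grants at random, by a pointer determined by its past matches, or by VOQ length. Uniform Bernoulli traffic is invariant under this exchange.

### 2.3 The Two Thresholds

For $w=(w_1,\dots,w_r)\ge0$, define
$$u_0=1,\qquad u_k=g(u_{k-1},w_k),\qquad g(u,w)=u-w\,(1-e^{-u/w}),\tag{1}$$
with $g(u,0)=u$. If $uN$ inputs propose at random to $wN$ unmatched outputs, about $g(u,w)N$ inputs remain unmatched. The function $g$ is continuous, nonincreasing in $w$, and satisfies $0\le\partial g/\partial u\le1$. Let
$$\beta_r=\max\{\,1-u_r:\ w\ge0,\ w_1+\dots+w_r=1\,\}.\tag{2}$$
We put $c_r=\beta_r$ for blind algorithms and $c_r=1-e^{-r}$ for informed ones. The latter is the value of $1-u_r$ when $w_k=e^{-(k-1)}$. Clearly $\beta_1=1-1/e$. Appendix B shows that $1-\beta_r=e^{-(1+o(1))\sqrt{2r}}$.

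For $w_k>0$, set $Y_k=u_{k-1}/w_k$ and $\varphi(y)=(1-e^{-y})/y$. Then $u_k=u_{k-1}(1-\varphi(Y_k))$.

## 3. The QPS-LIF and Staged QPS Algorithms

### 3.1 QPS with Longest Input First (QPS-LIF)

QPS-LIF runs one iteration. As in QPS [10], each nonempty input $i$ proposes to output $j$ with probability $q_{ij}/Q_i$. The tag is $Q_i$, in place of $q_{ij}$. Each output accepts a proposal with the largest tag. The computational cost is that of QPS-1.

### 3.2 The Staged QPS Scheme

Staged QPS serves high-rate pairs by a public random calendar, and all other pairs by random proposals. The few packets left over go to an overflow buffer served by QPS-1. All tags are empty. Except in signaling slots, outputs rank inputs uniformly at random, independently each time.

*Parameters.* Fix $0<\rho<c_r$. In the blind case, choose a positive probability vector $w$ with $1-u_r>\rho$. In the informed case, take $w_k=e^{-(k-1)}$. Put $\gamma=1-u_r$ and $\sigma_m=\rho e^{-m\epsilon}/(1-\epsilon)$, where $\epsilon>0$ is so small that
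$$(1+\epsilon)\sigma_0/\gamma+6\epsilon\le1.$$
Let $m^*$ be the least integer with $e^{-m^*\epsilon}\le\epsilon/4$. Let $T$ be a large constant, fixed in Lemma 7, and let $\delta=T^{-1/2}$.

*Frames.* Time is divided into frames of $T$ slots. The arrivals of a frame form a *batch*, which is served in the next frame. That frame begins with stages $m=0,\dots,m^*-1$, of $L_m=\lceil\epsilon\sigma_mT/\gamma\rceil$ slots each. Since $1+\epsilon/2\le\epsilon/(1-e^{-\epsilon})\le1+\epsilon$,
$$\sigma_0T\le\sum_mL_m\le(1-6\epsilon)T+m^*.\tag{3}$$
After the stages, the unserved packets of the batch join the overflow buffer. For $\lceil5\epsilon T\rceil$ *cleanup slots*, each input makes one queue-proportional proposal based on its overflow buffer. One further slot is a *signaling slot*, and the rest are idle.

*Rate estimates.* Each input computes its empirical arrival rates since time $0$. It subtracts $\delta/(2N)$ from each, takes the positive part, and rounds down to a multiple of $\delta/(4N)$. It sends these numbers to all other inputs, one bit per signaling slot. To send a bit from $i$ to $i'$, output $1$ ranks $i$ first, $i'$ proposes to it, and $i$ proposes to it if and only if the bit is $1$.

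A complete exchange takes a fixed number of frames, depending on $N$, and is repeated forever. A batch uses the last estimate $\hat\Lambda$ completed before its first arrival slot. If there is none, or if its load exceeds $\rho$, we use $\hat\Lambda=0$. We call $\hat\Lambda$ *accurate* if $0\le\lambda_{ij}-\hat\lambda_{ij}\le\delta/N$ for all $i,j$.

*Heavy and light pairs.* By a fixed rule, choose a doubly stochastic $P$ with $\hat\Lambda\le\rho P$. A pair is *heavy* if $P_{ij}\ge\delta$ and *light* otherwise. If $N<1/\delta$, we declare all pairs heavy and omit the light service described below. Define
$$P^h_{ij}=(1-\epsilon)P_{ij}\mathbf 1\{\text{heavy}\},\qquad P^\ell_{ij}=(1-\epsilon)P_{ij}\mathbf 1\{\text{light}\}+\epsilon/N,$$
and let $\pi_v=P^\ell_v=1-P^h_v\ge\epsilon$.

**Lemma 1.** *There is a random matching $S$ with $\mathbf ES=P^h$ such that $\mathrm{Var}(\sum_v z_vS_v)\le\frac12\sum_vz_v^2$ for all real $(z_v)$.*

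*Proof.* We use the dependent rounding of [13], starting from $P^h$. In the graph of fractional entries, take a cycle or, if there is none, a maximal path. Add $+\theta$ and $-\theta$ alternately along it. Here $\theta$ has mean zero and takes the two extreme values that keep all entries in $[0,1]$. An end of such a path has only one nonzero entry, so port sums stay at most $1$. Repeating this gives a martingale that ends at a matching.

Each step changes at most two port sums. By orthogonality of martingale increments, $\mathrm{Var}(\sum_v z_vS_v)\le2\sum_vz_v^2\,\mathrm{Var}(S_v)\le\frac12\sum_vz_v^2$. ∎

*Heavy service.* In each stage slot, a fresh copy of $S$ is drawn from the seed. Inputs covered by $S$ propose to their partners in the first iteration, and send a packet of the batch if they have one. Ports not covered by $S$ are *free*.

*Light service.* Let $G^0_{ij}$ be the number of light packets of the batch for pair $(i,j)$, plus an independent Poisson number of dummy packets with mean $T(\sigma_0P^\ell_{ij}-\hat\lambda_{ij}\mathbf 1\{\text{light}\})$. Let $G^m$ count those packets, real or dummy, that are unserved when stage $m$ begins.

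In iteration $k$, an input is *active* if it is free and unmatched. The *open* outputs are defined as follows.

- In the informed case, an output is open if it is free and unmatched.
- In the blind case, the seed gives each output an independent class in each slot, equal to $k$ with probability $w_k$. An output is open if it is free and has class $k$.

In stage $m$, an active input $i$ selects at most one of its $G^m$-packets and proposes to that packet's output. Each packet whose output $j$ is open is selected with probability
$$\frac{1}{\pi_j\max\{Z_i,\ w_k\pi_i\sigma_mT\}},\qquad\text{where } Z_i=\sum_{j\text{ open}}G^m_{ij}/\pi_j.\tag{4}$$
If the proposal is accepted, the packet is *served*. Nothing is sent if it is a dummy or was served earlier in the stage. Since $G^m$ is frozen, the slots of a stage are i.i.d. given $G^m$.

## 4. Delay Analysis above the Threshold

In this section, we consider an arbitrary blind or informed $r$-iteration algorithm.

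### 4.1 Preliminaries

The first lemma is the rectangle property of communication protocols [15], adapted to arbiters.

**Lemma 2.** *Conditioned on the seed and on all records up to any given iteration, the private data of the $N$ inputs are independent.*

*Proof.* Fix the seed and a possible sequence of records. These determine all rankings. Run each input separately against this sequence, and call its data *consistent* if two conditions hold. First, it makes every proposal recorded for it. Second, each of its other proposals goes to an output that is recorded as matched earlier in the slot, or as accepting a better proposal in that iteration.

By induction over iterations, the sequence occurs if and only if the data of every input are consistent. Conditioning independent variables on such a product event leaves them independent. ∎

In a blind algorithm, the plan of an input for one slot is a *list* of $r$ entries. Each entry is empty or names an output and a rank at that output. The $r$ iterations can be run on any finite collection of lists with distinct ranks. They have a monotonicity property familiar from deferred acceptance [25].

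**Lemma 3.** *(I) If a list is added, every matched output is matched either earlier, or in the same iteration by a proposal that is at least as good. The matching size grows by $0$ or $1$.*

*(II) Erasing a set of entries reduces the matching size by at most the number of erased entries that were accepted in the original run.*

*Proof.* We show by induction on $k$ that the addition preserves two properties after $k$ iterations: being a matched output, and being an unmatched old list. Suppose this holds for $k-1$. Then every old proposal of iteration $k$ is made again. An output that accepted in that iteration is therefore already matched or accepts a proposal at least as good, and every old rejection recurs. Counting matched outputs shows that the size cannot fall. Counting matched lists shows that it grows by at most one.

For (II), first erase the entries that were not accepted, which changes nothing. Each remaining erasure replaces one list by another, and costs at most one by (I). ∎

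### 4.2 Why Memory Does Not Help

The next lemma bounds what blind proposals can achieve when none of them is predictable. We prove it in Section 4.3.

**Lemma 4.** *Consider $N$ independent random lists on $N$ outputs. Suppose that each list contains each given output with probability at most $\delta$. Then the expected matching size is at most $(\beta_r+\eta(\delta))N$, where $\eta$ depends only on $r$ and $\eta(\delta)\to0$ as $\delta\to0$.*

We write $\mathrm{Ent}$ for Shannon entropy in nats, and $R(t)$ for the records of slot $t$.

**Lemma 5.** *Let $b(t)$ be the expected total length of the tags accepted in slot $t$. Then*
$$\mathrm{Ent}\big(R(t)\mid\mathcal H(t)\big)\le(c_r+o(1))N\ln N+2b(t),$$
*where the $o(1)$ term, as $N\to\infty$, depends only on $r$ and $N$.*

*Proof.* In this proof, let $\delta=1/\ln N$. We classify proposals as likely or unlikely. We then show that the number $U$ of accepted unlikely proposals satisfies
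$$\mathbf EU\le(c_r+o(1))N.\tag{5}$$

*Blind case.* Condition on $\mathcal H(t)$. Call $j$ *likely* for $i$ if the list of $i$ contains $j$ with probability greater than $\delta$. Erase all likely entries. By Lemma 3(II), the resulting matching has size at least $U$. By Lemma 2, the resulting lists satisfy the hypotheses of Lemma 4. This gives (5).

*Informed case.* In iteration $k$, condition also on the earlier records of the slot. Let $x_{ij}$ be the probability that $i$ proposes to $j$, and call this proposal *likely* if $x_{ij}>\delta$. Suppose that $n$ ports on each side are unmatched. For $x\le\delta$ we have $1-x\ge e^{-x/(1-\delta)}$. By Lemma 2 and Jensen's inequality, the expected number of unmatched outputs that receive an unlikely proposal is at most
$$\sum_{j\text{ unmatched}}\Big(1-\prod_{i:\,x_{ij}\le\delta}(1-x_{ij})\Big)\le n\big(1-e^{-1/(1-\delta)}\big).$$
Let $U_k$ count the unlikely proposals accepted in the first $k$ iterations. Since $n\le N-U_{k-1}$, we get $\mathbf E[N-U_k]\ge e^{-1/(1-\delta)}\,\mathbf E[N-U_{k-1}]$. This gives (5).

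*Encoding.* For each input, state whether it is matched and, if so, in which iteration and whether by a likely proposal. This costs $\ln(2r+1)$. An input has at most $r/\delta$ likely outputs, so naming its partner costs at most $\ln(r/\delta)$ in the likely case and $\ln N$ otherwise. A tag of length $l$ has a prefix-free code of $2l+1$ bits.

Given $\mathcal H(t)$, this description can be decoded one iteration at a time. Its expected length is at most $\mathbf EU\ln N+O(N\ln\ln N)+2b(t)$. ∎

### 4.3 Proof of Lemma 4

The entries of one list may be arbitrarily correlated. We pass to a Poisson model, in which such correlations cannot help.

*Step 1: popular outputs.* Fix $K\ge1$. At most $rN/K$ outputs are contained in more than $K$ lists in expectation. Erase all entries addressed to them. By Lemma 3(II), this reduces the matching size by at most $rN/K$.

*Step 2: the Poisson model.* Attach an independent uniform mark to each list, to be used for breaking ties. Let $\mu_i$ be the law of list $i$. Let $\Pi$ be a Poisson process of lists with intensity $\mu=\sum_i\mu_i$, which has total mass $N$.

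Fix an output $j$. Reveal all lists containing $j$, then all lists containing an output on a revealed list, and so on for $r$ levels, examining one output at a time. The revealed lists determine whether $j$ is matched. In the Poisson model, the expected number of examined outputs and revealed lists is at most a constant $C(r,K)$. So this number exceeds $M$ with probability at most $C(r,K)/M$.

Suppose that it has not yet exceeded $M$, and that $M\delta\le1/2$. Let $E$ be the set of lists that contain the next output and no previously examined one. In the Poisson model, the next step reveals a Poisson process with intensity $\mu|_E$. In the original model, each unrevealed list $i$ independently falls in $E$ with some probability $p_i\in[\mu_i(E),\,\mu_i(E)/(1-M\delta)]$, and then has law proportional to $\mu_i|_E$. The total variation distance between the two steps is at most
$$\sum_{i\text{ unrevealed}}\big(p_i^2+p_i-\mu_i(E)\big)+\sum_{i\text{ revealed}}\mu_i(E)=O(KM\delta).$$
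Hence the probabilities that $j$ is matched in the two models differ by at most $C(r,K)/M+O(KM^2\delta)$. We take $K$ large, then $M$ large, then $\delta$ small. It remains to bound the expected matching size in the Poisson model by $\beta_rN$.

*Step 3: two inequalities.* In the Poisson model, let $f_{jk}>0$ be the probability that $j$ is unmatched after $k$ iterations. Let $y_{jk}$ be the expected number of proposals addressed to $j$ in iteration $k$. Only unmatched lists propose, and their expected number equals that of the unmatched outputs. Thus
$$\sum_jy_{jk}\le\sum_jf_{j,k-1}.\tag{6}$$

Let $\mathcal A$ be the set of lists accepted in the first $k-1$ iterations. Say that a list *loses to* $\mathcal A$ if each of its nonempty entries in those iterations addresses an output that was matched earlier, or was matched in that iteration by a better proposal.

A set $\mathcal A_0\subseteq\Pi$ equals $\mathcal A$ exactly when two conditions hold. All its lists are accepted within $k-1$ iterations when it is run alone, and all other lists of $\Pi$ lose to it. By the multivariate Mecke formula [16], given $\mathcal A$, the other lists therefore form a Poisson process with intensity $\mu$ restricted to the losing lists.

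So the number of proposals to $j$ in iteration $k$ is conditionally Poisson, with mean
$$X=\mu\{\text{lists that lose to }\mathcal A\text{ and whose $k$th entry addresses }j\},\qquad \mathbf EX=y_{jk}.$$
By Lemma 3(I), both $e^{-X}$ and the indicator that $j$ is unmatched after $k-1$ iterations are decreasing functions of $\Pi$. The Harris inequality [16] states that bounded decreasing functions of a Poisson process have nonnegative covariance. With Jensen's inequality, it gives
$$f_{jk}\ge f_{j,k-1}\,\mathbf Ee^{-X}\ge f_{j,k-1}\,e^{-y_{jk}}.\tag{7}$$

*Step 4: optimization.* Put $z_{jk}=\ln(f_{j,k-1}/f_{jk})$, which lies in $[0,y_{jk}]$ by (7). Put $z_j=\sum_kz_{jk}$ and $\theta_{jk}=z_{jk}/z_j$, with $\theta_{jk}=1/r$ if $z_j=0$. Define
$$w_k=\frac1N\sum_j\theta_{jk},\qquad h_k=\frac1N\sum_j\theta_{jk}(1-e^{-z_j}),\qquad \bar u_k=1-\sum_{l\le k}h_l.$$
Then $w$ is a probability vector. By convexity,
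$$f_{jk}=\exp\Big(-z_j\sum_{l\le k}\theta_{jl}\Big)\le1-(1-e^{-z_j})\sum_{l\le k}\theta_{jl}.$$
Hence $\frac1N\sum_jf_{jk}\le\bar u_k$, with equality for $k=r$. By (6), $\frac1N\sum_j\theta_{jk}z_j\le\bar u_{k-1}$. Jensen's inequality now gives $h_k\le w_k(1-e^{-\bar u_{k-1}/w_k})$, that is, $\bar u_k\ge g(\bar u_{k-1},w_k)$.

Since $g$ is nondecreasing in its first argument, $\bar u_r\ge u_r$. The expected matching size is $N(1-\bar u_r)\le\beta_rN$. ∎

### 4.4 The Delay Lower Bound

**Theorem 1.** *Fix $r$. Under uniform Bernoulli traffic of load $\rho\in(0,1)$, every blind or informed $r$-iteration algorithm with finite mean delay $W$ and tag rate $b$ satisfies*
$$\rho\ln\frac{N}{1+W}\le(c_r+o(1))\ln N+2b,\tag{8}$$
*where the $o(1)$ term depends only on $r$ and $N$. In particular, if $\rho>c_r$ is fixed and $b=o(\log N)$, then $W\ge N^{1-c_r/\rho-o(1)}$.*

*Proof.* We may assume $b<\infty$. Since $W<\infty$, we can let $n\to\infty$ along a sequence on which $\mathbf E\|Q(n)\|$ is bounded. Given the seed, the arrivals in slots $0,\dots,n-1$ have entropy at least
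$$nN^2\cdot\frac\rho N\ln\frac N\rho\ \ge\ nN\rho\ln N.$$

Label the departures from each VOQ in first-in first-out order. The arrivals are then determined by the following three objects, whose entropies we bound for fixed $N$.

1. *The records $R(0),\dots,R(n-1)$.* By Lemma 5 and the chain rule, their entropy given the seed is at most $nN[(c_r+o(1))\ln N+2b]+o(n)$.

2. *The VOQs and arrival slots of the packets present at time $n$.* Their entropy is at most $(1+\mathbf E\|Q(n)\|)\ln(1+nN^2)=o(n)$.

3. *For each input and slot, the waiting time $\omega\ge1$ of the departing packet, or $\omega=0$ if there is none.* Encode $\omega$ using probability $\frac12$ at $0$ and $\frac12W^{\omega-1}/(1+W)^{\omega}$ at $\omega\ge1$. The cost is at most $\ln2+\mathbf 1\{\omega\ge1\}\ln(1+W)+\omega/W$. In expectation there are at most $nN\rho$ departures, and their waiting times sum to at most $\sum_{t<n}\mathbf E\|Q(t)\|\le nN\rho W+o(n)$. So the entropy is at most $nN[\rho\ln(1+W)+2]+o(n)$.

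Add the three bounds, divide by $nN$ and let $n\to\infty$. Absorbing the constant $2$ into $o(1)\ln N$ gives (8). ∎

**Corollary 1.** *Fix $r$ and $\rho<1$, and assume uniform Bernoulli traffic. If $\rho>1-e^{-r}$, then $r$-iteration PIM and iSLIP have $W\ge N^{1-(1-e^{-r})/\rho-o(1)}$. If $\rho>c_r$, any algorithm whose tags are VOQ lengths or port backlogs, such as QPS-r or iLQF, has $W\ge N^{(\rho-c_r)/4}$ for large $N$.*

*Proof.* In the first case $b=0$. In the second, Jensen's inequality gives $b\le1+\log_2(1+W)$. Then (8) yields $(\rho+3)\ln(1+W)\ge(\rho-c_r-o(1))\ln N$. ∎

## 5. Throughput and Delay Analysis below the Threshold

### 5.1 Analysis of QPS-LIF

The analysis in [1] rests on a departure inequality that holds in expectation. QPS-LIF satisfies a version of it for every higher power of the port backlogs.

**Lemma 6.** *Under QPS-LIF, for every integer $p\ge2$,*
$$\sum_vQ_v^p\,\mathbf E[D_v\mid Q]\ \ge\ \Big(1-\frac1e\Big)\Big(1-\frac1{p-1}\Big)\sum_vQ_v^p.$$

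*Proof.* Let $x_{ij}=q_{ij}/Q_i$, with $0/0=0$. Fix an output $j$ with $Q_j>0$, and define
$$X(s)=\sum_{i:\,Q_i>s}x_{ij},\qquad\Phi_j=\sum_ix_{ij}Q_i^p=\int_0^\infty X(s)\,d(s^p).$$
Output $j$ accepts an input with backlog greater than $s$ whenever such an input proposes to it. This has probability at least $1-e^{-X(s)}\ge(1-1/e)\min\{X(s),1\}$. So $j$ and its partner contribute to the left side at least $1-1/e$ times
$$\int_0^\infty\min\{X(s),1\}\,d(s^p)+Q_j^p\min\{X(0),1\}.\tag{9}$$

The function $X$ is nonincreasing and has integral $Q_j$, so $X(s)\le Q_j/s$. The first term of (9) is therefore at least
$$\Phi_j-\int_0^{Q_j}\Big(\frac{Q_j}s-1\Big)d(s^p)=\Phi_j-\frac{Q_j^p}{p-1}.$$

Next, multiply the tangent inequality $Q_i^p\ge pQ_j^{p-1}Q_i-(p-1)Q_j^p$ by $x_{ij}$ and sum over $i$. This gives $\Phi_j\ge(p-1)Q_j^p(1-X(0))$. The second term of (9) is therefore at least $Q_j^p-\Phi_j/(p-1)$.

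Summing over $j$ and using $\sum_j\Phi_j=\sum_iQ_i^p$ completes the proof. ∎

**Theorem 2.** *For every $\rho<1-1/e$ there is a constant $W_0(\rho,a_{\max})$ such that QPS-LIF has $W\le W_0$, for all $N$ and all arrival processes of Section 2.1 with load at most $\rho$.*

*Proof.* Choose $p$ with $\kappa=(1-\frac1e)(1-\frac1{p-1})-\rho>0$, and let $L=\sum_vQ_v^{p+1}$. Below, $C$ and $C'$ denote constants depending only on $\rho$ and $a_{\max}$.

By independence, $\mathbf Ee^{A_v}-1\le\exp(\lambda_ve^{a_{\max}})-1\le C\lambda_v$, so $\mathbf EA_v^{p+1}\le C\lambda_v$. Write $\bar D_v=\mathbf E[D_v\mid Q]$. By the binomial theorem, the one-slot drift of $L$ is at most
$$(p+1)\sum_vQ_v^p(\lambda_v-\bar D_v)+C\sum_v(1+Q_v^{p-1})(\lambda_v+\bar D_v).$$
We have $C(1+x^{p-1})\le\kappa x^p/2+C'$ for $x\ge0$, and $\lambda_v+\bar D_v\le2$. By Lemma 6, the drift is at most
$$-p\kappa\sum_vQ_v^p+C'\sum_v(\lambda_v+\bar D_v).$$
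Take expectations and sum over time. Total departures never exceed total arrivals, and $\sum_vQ_v^p\ge2\|Q\|$. Hence $W\le2C'/(p\kappa)$. ∎

### 5.2 Analysis of Staged QPS

Let $B_v$ be the number of packets of a batch at port $v$ that enter the overflow buffer. The following lemma is proved in Appendix A.

**Lemma 7.** *There is a $T=T(r,\rho,a_{\max})$ with the following property. For all $N$, all arrival processes with load at most $\rho$ and every fixed accurate $\hat\Lambda$, we have $\mathbf EB_v\le\epsilon T$ at every port $v$.*

**Theorem 3.** *Fix $r$, $a_{\max}$, the blind or the informed model, and $\rho<c_r$. There is a constant $W_0(r,\rho,a_{\max})$ such that Staged QPS has $W\le W_0$, for all $N$ and all arrival processes of Section 2.1 with load at most $\rho$. The algorithm has tag rate $0$ and is not given $\Lambda$.*

*Proof.* In this proof, $Q$ denotes the overflow buffer and $L=\sum_vQ_v^2$.

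For a cleanup slot, we use the argument of [1, Lemma 1]. A proposal from $i$ to $j$ is accepted with probability
$$\alpha_{ij}\ge\prod_{l}(1-q_{lj}/Q_l)=1-\mathbf E[D_j\mid Q],$$
where $l$ ranges over the inputs. Also $\sum_iQ_i\,\mathbf E[D_i\mid Q]=\sum_{i,j}q_{ij}\alpha_{ij}$. Hence $\sum_vQ_v\,\mathbf E[D_v\mid Q]\ge\|Q\|$. A departure at $v$ reduces $Q_v^2$ by at least $Q_v$. So each cleanup slot reduces $L$ by at least $\|Q\|$ in expectation.

Let $y_n$ be the expected size of the overflow buffer just before batch $n$ enters it. Condition on the buffer at that time and on the estimate used for batch $n$. Both are independent of the arrivals of batch $n$ and of the random choices in its stages.

We always have $\mathbf EB_v\le T$ and $\mathbf EB_v^2\le(a_{\max}+1)T^2\lambda_v$, since $B_v$ is at most the number of arrivals at $v$. If the estimate is accurate, Lemma 7 shows that adding the batch increases $L$ in expectation by at most
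$$4\epsilon T\|Q\|+2(a_{\max}+1)T^2\|\Lambda\|.$$

The estimate is accurate whenever all empirical rates behind it are within $\delta/(4N)$ of their means. By Hoeffding's inequality, it is inaccurate with probability exponentially small in $n$, for fixed $N$. Since $\|Q\|=O(n)$ deterministically, inaccurate estimates add a summable error $e_n$.

The buffer only shrinks during cleanup. So the expected change of $L$ over one frame is at most
$$4\epsilon Ty_n-5\epsilon Ty_{n+1}+2(a_{\max}+1)T^2\|\Lambda\|+e_n.$$
Summing over $n$ shows that the long-run average of $y_n$ is at most $2(a_{\max}+1)T\|\Lambda\|/\epsilon$. During the frame in which batch $n$ is served, the expected total backlog is at most $y_n+2T\|\Lambda\|$. Therefore $W\le2T+2(a_{\max}+1)T/\epsilon$. ∎

## 6. Related Work

**Delay bounds for switches.** Order-optimal delay below load $1/2$ was proved for maximal matchings in [7] and for QPS-1 in [1]. For any fixed load below $1$, the centralized batching policy of [8] has $O(\log N)$ delay. Ameen and Wang [9] survey later work, and improve the dependence on the load under uniform traffic by passing leftover packets through several levels of batches. The closest lower bound to Theorem 1 that we know is the $\Omega(N)$ delay bound of [8] for schedulers that ignore queue backlogs. Theorem 1 allows each proposer arbitrary use of its own backlog and of all past matches.

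**Iterative algorithms.** The constant $1-1/e$ is classical as the saturation throughput of one round of uniformly random proposals [2, 17]. Such calculations concern a particular algorithm under particular traffic. Giving priority by port backlog goes back to the centralized Longest Port First algorithm [11]. SW-QPS [18] lets an output accept several proposals for future slots, so it lies outside our model. One-shot matching with limited communication is studied in [19, 20].

**Hashing and random rounding.** Reserving a separate group of outputs for each iteration is the idea of multilevel hash tables [21] and filter hashing [22]. Kanizo, Hay and Keslassy [23] bound the overflow of multiple-choice hashing and optimize subtable sizes. Farach-Colton, Krapivin and Kuszmaul [24] prove that greedy open addressing at load $1-\epsilon$ has optimal worst-case expected probe complexity $\Theta(\log^2(1/\epsilon))$. This is the same order as our blind iteration count. In hashing, the algorithm designs the probe sequences, whereas in a switch the traffic dictates each destination. Staged QPS also uses dependent rounding [13], and its stages follow the nibble method as used for edge coloring [14].

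## 7. Conclusion

We determined the load threshold for order-optimal delay among $r$-iteration propose–accept algorithms with short tags, under independent bounded arrivals. It is $1-e^{-r}$ for informed algorithms and $\beta_r$ for blind ones. As the load crosses it, the best worst-case delay changes from constant to at least polynomial in $N$. With one iteration, a small change to QPS-1 attains the threshold.

We have not determined the delay at the threshold itself, the best exponent above it, or the worst-case throughput of unmodified QPS-r. It is also open whether an algorithm as simple as QPS-LIF can attain $c_r$ for $r\ge2$.

## Appendix A. Proof of Lemma 7

Take any sequence of instances with $T\to\infty$. The size $N$, the arrival laws, the accurate estimate and the port $v$ may all vary with $T$. It suffices to show that $\limsup\mathbf EB_v/T\le\epsilon/4$ along every such sequence. We write $X\approx Y$ if $X-Y\to0$ in probability. Constants $C$ depend only on $r$, $\rho$ and $a_{\max}$.

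### A.1 Heavy Pairs

By (3), the number of slots offered to a heavy pair is binomial with mean at least $\sigma_0TP^h_{ij}\ge T\hat\lambda_{ij}$. Since $\mathbf EX^+\le(\mathbf EX)^++\sqrt{\mathrm{Var}X}$, the expected overflow of the pair is at most
$$T\delta/N+\sqrt{T(a_{\max}\lambda_{ij}+P^h_{ij})}.$$
A port has at most $1/\delta$ heavy pairs. By Cauchy–Schwarz, their total expected overflow is at most $T\delta+\sqrt{(a_{\max}+1)T/\delta}=o(T)$.

It remains to treat light packets, so assume $N\ge1/\delta$.

### A.2 Typical Ports

The entries of $G^0$ are independent and satisfy
$$|\mathbf EG^0_{ij}-\sigma_0TP^\ell_{ij}|\le T\delta/N,\qquad\mathbf EG^0_{ij}\le3\delta T,\qquad\mathrm{Var}\,G^0_{ij}\le a_{\max}\mathbf EG^0_{ij}.\tag{10}$$

View $G^0$ as a bipartite multigraph. A *random neighbor* of a port is the other end of a uniformly chosen $G^0$-packet at that port. If there is no such packet, it is any port on the other side. These choices use auxiliary randomness that is independent of the algorithm.

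A *typical port* is the end of a walk that starts at a deterministic port and takes a fixed number (possibly zero) of random-neighbor steps. A *typical pair* is either a typical port and a random neighbor of it, or two independently chosen random neighbors of one typical port.

**Fact 1.** *For every typical port $V$, we have $G^0_V/T\approx\sigma_0\pi_V$ and $\max_{v'}G^0_{Vv'}/T\approx0$.*

*Proof.* For a deterministic port, (10) gives $\mathrm{Var}\,G^0_v=O(T)$ and $\mathbf E\sum_{v'}(G^0_{vv'})^2=O(\delta T^2)$. So both statements hold uniformly over ports, even if any one fixed entry is ignored.

Now consider a walk $V_0,\dots,V_l$, and use induction on $l$. Fix $\theta>0$. With probability $1-o(1)$, the ports $V_0,\dots,V_{l-1}$ have degree at least $\sigma_0\epsilon T/2$ and multiplicities at most $\theta T$. Their largest transition probabilities tend to $0$ in probability, so the walk is also self-avoiding with probability $1-o(1)$. On these events, a given path has conditional probability at most $\prod_hCG^0_{v_{h-1}v_h}/T$.

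For a fixed self-avoiding path, consider the event that $v_l$ violates one of the two statements by more than $\theta$ when the entry $G^0_{v_{l-1}v_l}$ is ignored. This event has probability $o(1)$ uniformly, and it is independent of the entries along the path. Since $\mathbf EG^0_v\le2T$, summing over paths gives total probability at most $(2C)^l\,o(1)$. Restoring the ignored entry adds an error of at most $\theta$. ∎

In particular, the members of a typical pair are distinct with probability $1-o(1)$.

We also use the following consequence. Let $\xi_v$ be uniformly bounded functions of the run of the algorithm, with $\xi_V\approx0$ for all typical $V$. Then, for every typical $V$,
$$\frac1T\sum_{v'}G^0_{Vv'}\,|\xi_{v'}|\approx0.\tag{11}$$
Indeed, the left side is $G^0_V/T$ times the conditional mean of $|\xi|$ at a random neighbor of $V$, and that neighbor is typical.

We will prove by induction on $m\le m^*$ that
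$$G^m_V/T\approx\sigma_m\pi_V\quad\text{for every typical }V.\tag{12}$$
The case $m=0$ is Fact 1. Assume (12) for some $m<m^*$, and write $G=G^m$ and $\sigma=\sigma_m$.

### A.3 One Slot

Fix a slot of stage $m$. Let $\mathcal G$ be generated by $G^0$, $G$ and the auxiliary choices. We say that indicators $(\chi_v)$ determined by the run have *densities* $(u,w)$ if:

- $\mathbf E[\chi_I\mid\mathcal G]\approx u\pi_I$ for every typical input $I$;
- $\mathbf E[\chi_J\mid\mathcal G]\approx w\pi_J$ for every typical output $J$;
- $\mathrm{Cov}(\chi_V,\chi_{V'}\mid\mathcal G)\approx0$ for every typical pair $(V,V')$.

**Fact 2.** *If $(\chi_v)$ has densities $(u,w)$, then for typical $I$ and $J$,*
$$\frac1T\sum_jG_{Ij}\frac{\chi_j}{\pi_j}\approx w\sigma\pi_I,\qquad\frac1T\sum_iG_{iJ}\frac{\chi_i}{\pi_i}\approx u\sigma\pi_J.$$

*Proof.* Let $\zeta_j=\chi_j/\pi_j-w$, which is bounded. Let $V,V'$ be independent random neighbors of $I$. Since $G\le G^0$,
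$$\mathbf E\Big(\frac{\sum_jG_{Ij}\zeta_j}{G^0_I}\Big)^2\le\mathbf E\,\big|\mathbf E[\zeta_V\zeta_{V'}\mid\mathcal G]\big|\to0,$$
where $0/0=0$. Now apply Fact 1 and (12). The second statement is symmetric. ∎

Call an output *available* in iteration $k$ if it is free with class at least $k$ (blind case), or free and unmatched (informed case). Put $\bar w_k=w_k+\dots+w_r$ in the blind case and $\bar w_k=w_k$ in the informed case. We reveal classes one iteration at a time. Then, in both cases, each available output opens independently with probability $w_k/\bar w_k$.

**Fact 3.** *In iteration $k$, the indicators of active inputs and available outputs have densities $(u_{k-1},\bar w_k)$.*

*Proof.* For $k=1$, these indicators are $1-S_v$, with means $\pi_v$. By Lemma 1, their covariance matrix has operator norm at most $1/2$. So $\sum_{v'}\mathrm{Cov}(S_v,S_{v'})^2\le1/4$ for each $v$. Given $G^0$ and the earlier choices, the second member of a typical pair has largest point probability $\approx0$, by Fact 1. Hence the covariance at a typical pair is $\approx0$.

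Assume the claim for $k$. Let $\chi_i$ indicate active inputs and $\chi_j$ open outputs. These indicators have densities $(u_{k-1},w_k)$. Condition on $\mathcal G$ and on everything preceding the proposals of iteration $k$. The proposals are then independent. By (4), $i$ proposes to $j$ with probability
$$x_{ij}=\frac{G_{ij}\chi_i\chi_j}{\pi_j\max\{Z_i,\ w_k\pi_i\sigma T\}}\le\frac{CG^0_{ij}}T.$$
By Fact 1, the largest $x_{ij}$ at a typical port is $\approx0$. By Fact 2,
$$Z_I/T\approx w_k\pi_I\sigma,\qquad\text{and hence}\qquad\sum_jx_{Ij}\approx\chi_I.\tag{13}$$
Use (11) to replace the maximum by its second argument, and then apply Fact 2 again. This gives
$$\sum_ix_{iJ}\approx\frac{\chi_J}{\pi_Jw_k\sigma T}\sum_iG_{iJ}\frac{\chi_i}{\pi_i}\approx\chi_JY_k.\tag{14}$$

Consider a typical pair. The *target* of an open output is the output itself. The target of an active input is the output to which it proposes, and by (13) it fails to propose with probability $o(1)$. By (11) and the bound $x_{ij}\le CG^0_{ij}/T$, each target $j$ has $\sum_ix_{ij}\approx Y_k$ and $\max_ix_{ij}\approx0$. The two targets coincide with probability $o(1)$.

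For distinct outputs $j$ and $j'$, consider the numbers of proposals they receive from inputs outside the pair. By the standard Poisson coupling, these are within total variation distance $\sum_i(x_{ij}+x_{ij'})^2$ of independent Poisson variables. At the targets, this distance is $\approx0$ and the means are $\approx Y_k$.

The outcomes at the two ports of the pair are therefore asymptotically independent under the conditioning. An active input is accepted with probability $\approx\mathbf E[1/(1+\mathrm{Poisson}(Y_k))]=\varphi(Y_k)$. An open output receives no proposal with probability $\approx e^{-Y_k}$.

Now take expectations given $\mathcal G$. The covariance condition is preserved, and the input density becomes $u_{k-1}(1-\varphi(Y_k))=u_k$. The density of available outputs becomes $\bar w_k-w_k$ in the blind case. In the informed case $Y_k=1$, and it becomes $w_k/e$. In both cases it equals $\bar w_{k+1}$. ∎

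The proof establishes (13) and (14) for every $k\le r$. A proposal from $i$ to an open output $j$ is accepted with probability
$$\alpha_{ij}=\int_0^1\prod_{l\ne i}(1-sx_{lj})\,ds.$$
So (14) gives $\chi_J\max_i|\alpha_{iJ}-\varphi(Y_k)|\approx0$.

Choose a uniformly random $G^0$-packet at a typical port. Its ends $I,J$ form a typical pair. If the packet belongs to $G$, then given $\mathcal G$ it is served in the slot with probability
$$\psi=\sum_{k=1}^r\mathbf E\Big[\frac{\chi_I\chi_J\,\alpha_{IJ}}{\pi_J\max\{Z_I,\ w_k\pi_I\sigma T\}}\ \Big|\ \mathcal G\Big],$$
where the quantities in the $k$th term refer to iteration $k$. After multiplication by $T$, each integrand is bounded. By Fact 3 and (13),
$$T\psi\approx\sum_k\frac{(u_{k-1}\pi_I)(w_k\pi_J)\,\varphi(Y_k)}{\pi_Jw_k\pi_I\sigma}=\frac1\sigma\sum_k(u_{k-1}-u_k)=\frac\gamma\sigma.\tag{15}$$

### A.4 One Stage

The $L_m$ slots of the stage are i.i.d. given $\mathcal G$. By (15), the chosen packet, if it is in $G$, survives the stage with probability $(1-\psi)^{L_m}\approx e^{-\epsilon}$. Averaging over the packets at a typical port $V$ gives
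$$\mathbf E[G^{m+1}_V\mid\mathcal G]/T\approx e^{-\epsilon}G_V/T\approx\sigma_{m+1}\pi_V.$$

Two packets at the same port are never served in the same slot. Their survival indicators thus have nonpositive covariance, because
$$(1-\psi-\psi')^{L_m}\le(1-\psi)^{L_m}(1-\psi')^{L_m}.$$
Hence $\mathrm{Var}(G^{m+1}_V\mid\mathcal G)\le G^0_V$, and Chebyshev's inequality proves (12) for $m+1$.

Finally, (12) gives $G^{m^*}_v/T\approx\sigma_{m^*}\pi_v\le\epsilon/4$. This variable is at most $G^0_v/T$, which is bounded in $L^2$. Therefore $\limsup\mathbf EG^{m^*}_v/T\le\epsilon/4$. Together with Section A.1, this proves Lemma 7. ∎

## Appendix B. How $\beta_r$ Scales with $r$

**Proposition 1.** *As $r\to\infty$, $\ \ln\frac1{1-\beta_r}=(1+o(1))\sqrt{2r}$.*

*Proof. Upper bound.* Take an optimal $w$ in (2), ignoring iterations with $w_k=0$. Put $s_k=\ln(u_k/u_r)$, which decreases from $s_0=\ln\frac1{1-\beta_r}$ to $0$. Since $\sum_kw_k=1$,
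$$u_r=\sum_lw_le^{-Y_l}\ge u_{k-1}e^{-Y_k}/Y_k.$$
Thus $Y_k+\ln Y_k\ge s_{k-1}$. When $Y_k>1$, we also have $s_{k-1}-s_k=-\ln(1-\varphi(Y_k))\le1/(Y_k-1)$.

So for every $\theta>0$ there is an $s^*$ such that $s_{k-1}\ge s^*$ implies $s_{k-1}^2-s_k^2\le2+\theta$. It follows that $s_0^2\le(2+\theta)r+(s^*)^2$.

*Lower bound.* Let $a=\sqrt{2r}-2$, with $r$ large, and now put $s_k=a+\ln u_k$. As long as $s_{k-1}\ge1$, choose $w_k$ so that $Y_k=s_{k-1}$. Then $w_ke^{-Y_k}\le e^{-a}$, and
$$\frac1{1+s_{k-1}}\le\varphi(Y_k)\le s_{k-1}-s_k\le1.$$
Hence $(s_k+2)^2$ falls by at least $2$ in each step. The construction therefore stops within $r$ steps, and we set the remaining weights to $0$. We obtain $u_r\le e^{1-a}$ and
$$\sum_kw_k=1-u_r+\sum_kw_ke^{-Y_k}\le1+re^{-a}.$$

As a function of $(u_0,w)$, the quantity $u_0-u_r$ is homogeneous of degree one and nondecreasing in each argument. Scale $(u_0,w)$ by $1/(1+re^{-a})$, and then increase $u_0$ and the total weight to $1$. This gives
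$$\beta_r\ge\frac{1-e^{1-a}}{1+re^{-a}}\ge1-(r+e)\,e^{-a}.\qquad∎$$
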